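\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=.9in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\newtheorem{aprop}{Proposition}
\renewcommand{\theaprop}{A.\arabic{aprop}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\jb}{\mathbf{j}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On Sparse Recovery under Restricted Isometry:\\
Lower Bounds on Noise Amplification from Gap-ETH and ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
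If a matrix has restricted condition number $\kappa$ at sparsity $2k$, exhaustive search recovers any $k$-sparse vector from noisy measurements and amplifies the noise by only $O(\sqrt\kappa)$. For small $\kappa$, convex programming also achieves bounded amplification. In this paper, we show that efficient algorithms fall far behind exhaustive search when $\kappa$ is large and the noise is adversarial. We first prove that, under the randomized Gap Exponential Time Hypothesis, every polynomial-time algorithm amplifies the noise by $\exp(\kappa^{\Omega(1)})$ in the worst case, for every sufficiently large constant $\kappa$. The hard matrices thus have restricted isometry constant bounded away from $1$. We then prove that, under the randomized Exponential Time Hypothesis, $\kappa=\poly(\log\log d)$ in dimension $d$ already forces amplification $d^{1/\poly(\log\log d)}$. The same lower bounds hold for the approximation ratio of $\ell_0$-constrained least squares, whereas ratio $\kappa$ is easy to achieve when $\kappa$ bounds the ordinary condition number. Our instances have small but nonzero noise, and the exactly noiseless case remains open.
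\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

We study $\ell_0$-constrained minimization of the square loss:
\begin{equation}\label{prob}
\mathop{\mathrm{minimize}}_{x\in\R^d}\ l(x):=\|Ax-y\|^2\qquad\text{subject to}\quad\|x\|_0\le k .
\end{equation}
The problem is NP-hard \citep{natarajan}, and the usual remedy is to assume that $A$ is well conditioned on sparse vectors. We say $A$ is \emph{$(\kappa,s)$-conditioned} if
\[
\|A\|\le1\qquad\text{and}\qquad\|Ax\|^2\ge\|x\|^2/\kappa\quad\text{whenever }\|x\|_0\le s .
\]
After rescaling, such a matrix has the restricted isometry property (RIP) with constant $\delta_s\le\frac{\kappa-1}{\kappa+1}$.

This assumption with $s=2k$ makes recovery well posed for every $\kappa$: two $k$-sparse vectors with residual at most $\sigma$ are within distance $2\sqrt\kappa\,\sigma$ of each other. Efficient recovery is known under a stronger assumption. The $\ell_1$ method is stable when $\delta_{2k}<1/\sqrt2$ \citep{crt,caizhang}, and it can fail beyond that value \citep{davies}.

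\citet{sakaue} showed that every $\kappa$ can be handled if we accept time exponential in $k$. He observed that the set function associated with \eqref{prob} is \emph{weakly modular}, and he derived a fixed-parameter tractable (FPT) algorithm from this fact. On $(\kappa,2k)$-conditioned instances, it attains error $3\sqrt\kappa\,\sigma$ in time $(2\kappa^2)^k$ times a polynomial (see Section~\ref{sec:tractable}). His accompanying hardness result concerns a set function given by a value oracle, so it says nothing about \eqref{prob}.

This leaves a basic question. Does restricted conditioning alone let a polynomial-time algorithm come close to the accuracy of exhaustive search, say within a factor $\poly(\kappa)$?

\subsection{Our Contribution}

We give a negative answer under standard worst-case hypotheses. To our knowledge, this is the first superpolynomial gap in $\kappa$ between efficient and inefficient recovery that rests on such hypotheses.

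\paragraph{Constant Condition Numbers}
Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH). Theorem~\ref{thm:gap} states that, for every sufficiently large constant $\kappa$, no polynomial-time algorithm guarantees error $\exp(\kappa^{1/1000})\,\sigma$ on $(\kappa,2k)$-conditioned instances. The algorithm may be randomized, may know $\sigma$, and may output a dense vector. The order $2k$ can be replaced with any fixed multiple of $k$.

\paragraph{Slowly Growing Condition Numbers}
Assume only the randomized Exponential Time Hypothesis (ETH). Theorem~\ref{thm:eth} states that, when $\kappa$ is a suitable power of $\log\log d$, even error $d^{1/\kappa}\sigma$ cannot be guaranteed in polynomial time.

\paragraph{Hardness of Approximating the Loss}
Under the same hypotheses, these two factors also bound from below the approximation ratio for \eqref{prob} (Corollary~\ref{cor:loss}). If $A$ is $(\kappa,d)$-conditioned, one thresholding step achieves ratio $\kappa$. Restricted and ordinary condition numbers therefore have very different computational consequences.

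\paragraph{Limitations}
The noise in our instances is adversarial and nonzero, and the least $\kappa$ covered by Theorem~\ref{thm:gap} is very large. We do not show that $1/\sqrt2$ is a computational threshold, nor that exactly noiseless recovery is hard. We have not optimized the exponents.

\subsection{Notation and Definitions}\label{sec:defs}

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes a Euclidean norm or the corresponding operator norm. For a vector $h$ and an index set $U$, the vector $h_U$ agrees with $h$ on $U$ and is zero elsewhere. The complement of $U$ is $U^c$.

\paragraph{Stable Recovery}
An instance consists of rational $A$, $y$, $\sigma>0$ and an integer $k$, such that some $k$-sparse $x^*$ satisfies $\|Ax^*-y\|\le\sigma$. An algorithm has \emph{stability} $C$ on a class of instances if, for every instance in the class and every such $x^*$, its output $\hat x$ satisfies $\|\hat x-x^*\|\le C\sigma$ with probability at least $2/3$. We call an instance $(\kappa,s)$-conditioned if its matrix is.

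\paragraph{Complexity Hypotheses}
An input of $\mathrm{GapSAT}(\Delta_0,\epsilon_0)$ is a 3-CNF formula with $n$ variables, each occurring at most $\Delta_0$ times. The task is to distinguish satisfiable formulas from those in which every assignment violates more than $\epsilon_0n$ clauses.

\emph{Randomized Gap-ETH} \citep{dinur16,manurangsi} asserts that, for some constants $\Delta_0,\epsilon_0,\alpha_0>0$, no bounded-error algorithm solves this problem in time $O(2^{\alpha_0n})$. The bound on occurrences loses no generality, by the linear-size reduction of \citet{py}.

\emph{Randomized ETH} asserts the same kind of lower bound for deciding 3-SAT. Combined with the sparsification lemma \citep{ipz} and the PCP theorem with quasi-linear size \citep{dinur07}, it gives the following standard consequence:
\begin{equation}\label{eq:eth}
\begin{gathered}
\text{there are absolute constants $\Delta_0,\epsilon_0,a_0>0$ such that no bounded-error algorithm}\\
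\text{solves $\mathrm{GapSAT}(\Delta_0,\epsilon_0)$ in time $2^{O(n/(\log n)^{a_0})}$.}
\end{gathered}
\end{equation}

\subsection{Related Work}

\citet{fkt} proved strong bicriteria hardness for \eqref{prob} without any conditioning guarantee. \citet{axiotis} gave an algorithm that matches the best $k$-sparse loss up to an additive error using $O(\kappa k)$ nonzeros, where $\kappa$ is measured at the enlarged sparsity.

The closest lower bound is that of \citet{lmw}. Under a form of the Small-Set Expansion Hypothesis, they showed that the exponent of $\kappa$ in this sparsity bound is optimal. Their matrices have bounded ordinary condition number, so ordinary least squares is stable on them. A lower bound on stability needs different matrices, which nearly annihilate some dense vectors but no sparse ones.

\citet{zwj} proved a computational gap for prediction error in terms of the restricted eigenvalue constant. That constant is defined over an $\ell_1$ cone rather than over sparse vectors. \citet{gvv} derived hardness from lattice problems for designs that are either ill conditioned in the same sense or in an unidentifiable regime. \citet{kkmr} and \citet{bdt} gave evidence of gaps for random designs from conjectures on sparse PCA. Other results show that it is hard to certify RIP \citep{bandeira,weed} or to approximate the distortion of a subspace \citep{bhattiprolu}. In our problem RIP is promised, and the reduction must establish it for the very instances that contain a solution.

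Several of our tools are known. Lemma~\ref{lem:isolate} is a robust form of the isolation by sparse parity equations of \citet{cikp}. Spending a small exponential factor inside a Gap-ETH reduction is familiar from lattice problems \citep{as18,bpt}. The Hilbert space in Appendix~\ref{app:rip} is a rescaled symmetric Fock space with its backward shifts \citep{arveson}. The first half of Lemma~\ref{lem:split} is in the spirit of direct sum testing \citep{ddgks}. Our main new step is to use these shifts to convert a weak uniqueness property into RIP.

\section{TRACTABLE CASES}\label{sec:tractable}

We first record what can be achieved, as a baseline for the lower bounds. If $A$ is $(\kappa,s)$-conditioned and $\|\hat x\|_0\le s-k$, then
\begin{equation}\label{eq:lossstab}
\|\hat x-x^*\|\le\sqrt\kappa\,\|A(\hat x-x^*)\|\le\sqrt\kappa\,\bigl(\sqrt{l(\hat x)}+\sigma\bigr).
\end{equation}
In particular, exhaustive search has stability $2\sqrt\kappa$ when $s=2k$.

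\paragraph{FPT Time}
Let $A$ be $(\kappa,2k)$-conditioned, let $l^*$ be the optimal value of \eqref{prob}, and let $\tilde l=l^*-\min_xl(x)$. By \citet[Corollary~1]{sakaue}, a $k$-sparse vector with loss at most $l^*+\epsilon$ is found with probability at least $2/3$ after
\[
\Bigl\lceil\bigl(\kappa^2(\tilde l+\epsilon)/\epsilon\bigr)^k\log3\Bigr\rceil
\]
runs of a randomized greedy method. Take $\epsilon=\sigma^2$. Since $\tilde l\le l^*\le\sigma^2$, inequality \eqref{eq:lossstab} gives stability $3\sqrt\kappa$ with $O((2\kappa^2)^k)$ runs.

\paragraph{Small Condition Numbers}
For $\Lambda\ge2$, the $\ell_1$ method is stable whenever $\delta_{\Lambda k}<\sqrt{1-1/\Lambda}$ \citep{caizhang}. This covers $(\kappa,2k)$-conditioned instances with $\kappa<3+2\sqrt2$, and $(\kappa,\Lambda k)$-conditioned instances with $\kappa\le\Lambda$.

\paragraph{Ordinary Condition Numbers}
Let $A$ be $(\kappa,d)$-conditioned, and let $\bar x$ be the unconstrained minimizer of $l$. Then $l(x)=l(\bar x)+\|A(x-\bar x)\|^2$ for all $x$, so returning $\bar x$ has stability $\sqrt\kappa$. Let $\hat x$ keep the $k$ entries of $\bar x$ of largest magnitude. Every $k$-sparse $x$ satisfies
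\[
l(\hat x)\le l(\bar x)+\|\hat x-\bar x\|^2\le l(\bar x)+\|x-\bar x\|^2\le\kappa\,l(x).
\]

\section{HARDNESS RESULTS}\label{sec:hard}

\subsection{Stable Recovery}

\begin{thm}\label{thm:gap}
Assume randomized Gap-ETH. For every integer $\Lambda\ge2$ there is $\kappa_0$ such that the following holds for every fixed $\kappa\ge\kappa_0$. No randomized polynomial-time algorithm has stability $\exp(\kappa^{1/1000})$ on $(\kappa,\Lambda k)$-conditioned instances.

This remains true if $d/k$ is a constant depending only on $\Lambda$, and the running time may have an extra factor $2^{d^a}$ for a suitable $a=a(\kappa,\Lambda)>0$.
\end{thm}

\begin{thm}\label{thm:eth}
Assume randomized ETH. There is an absolute constant $c$ such that the following holds for every integer $\Lambda\ge2$, with $\kappa(d)=(\log\log d)^c$. No randomized polynomial-time algorithm has stability $d^{1/\kappa(d)}$ on all $(\kappa(d),\Lambda k)$-conditioned instances of sufficiently large dimension $d$.
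\end{thm}

By Section~\ref{sec:tractable}, $\kappa_0$ must grow with $\Lambda$. Note also that we bound the full operator norm of $A$, so the FPT algorithm applies to our instances. Theorem~\ref{thm:gap} implies that, under Gap-ETH, its factor $(2\kappa^2)^k$ cannot be replaced with $2^{k^{o(1)}}$, even if we accept a much larger error.

\begin{proof}[Proof sketch]
Standard reductions encode a formula as a sparse linear system in Boolean unknowns. Such a system can have several solutions, and its kernel can contain vectors concentrated on a few coordinates. Either feature destroys RIP. We remove them in two steps.

The first step produces a \emph{rigid} system with an approximate solution $w^*\in\{\pm1\}^N$. Rigidity means that any real near-solution that is nearly Boolean outside a small set of coordinates is close to $w^*$ on all coordinates. We obtain it by isolating a solution and guessing a few random linear measurements of it. The guess succeeds with exponentially small probability, but the exponent is small enough to afford.

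Rigidity controls only a small fraction of the coordinates, while RIP must hold at twice the sparsity of the solution. The second step closes this gap. Let $\Psi$ be the vector of all monomials in $w^*$, with geometrically decaying weights. It is a joint eigenvector of commuting shift operators: $S_i\Psi=w_i^*\Psi$. A product $P$ of shifts splits any vector $T$ into $(T+PT)/2$ and $(T-PT)/2$. Applying $r$ random products in turn splits $T$ into $2^r$ blocks that sum to $T$.

For $T=\Psi$, just one block is nonzero. Now let $T$ nearly satisfy the linear constraints and be far from all multiples of $\Psi$. Rigidity implies that each product splits off a substantial piece with constant probability, so $\Omega(r)$ blocks are substantial. Hence the only nearly sparse encodings that obey the constraints are close to multiples of the encoding of $\Psi$. One more linear measurement detects that direction, and RIP follows.

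To obtain a finite instance, we discard the monomials of degree above $D$. This creates noise that decays exponentially in $D$, while our bound on $\kappa$ does not depend on $D$. The appendices give the full proofs.
\end{proof}

\subsection{Approximation of the Loss}

\begin{cor}\label{cor:loss}
Let $R=\exp(\kappa^{1/1000})$ in the setting of Theorem~\ref{thm:gap}, or $R=d^{1/\kappa(d)}$ in the setting of Theorem~\ref{thm:eth}. Under the corresponding hypothesis, no randomized polynomial-time algorithm finds, on every such instance and with probability at least $2/3$, a vector $\hat x$ with
\[
\|\hat x\|_0\le(\Lambda-1)k\qquad\text{and}\qquad l(\hat x)\le R\min_{\|x\|_0\le k}l(x).
\]
\end{cor}

\begin{proof}
We have $R\ge4\kappa$ once $\kappa_0$, or $d$, is large enough. By \eqref{eq:lossstab}, such an algorithm would have stability $\sqrt\kappa(\sqrt R+1)\le R$.
\end{proof}

\section{CONCLUSION}

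Restricted conditioning makes $\ell_0$-constrained least squares well posed and allows accurate solutions in FPT time. We showed that, under Gap-ETH, it does not allow comparable accuracy in polynomial time: the stability degrades from $O(\sqrt\kappa)$ to $\exp(\kappa^{\Omega(1)})$ or worse. Under ETH, the stability is almost polynomial in $d$ at best, already for $\kappa=\poly(\log\log d)$.

It remains open whether a single constant $\kappa$ rules out every constant stability. Proposition~\ref{prop:rip} reduces this question to the hardness of approximately finding the Boolean solution of a system with constant rigidity and arbitrarily small residual. The exactly noiseless case would also require a way to avoid the truncation error.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}{\Large\bf Appendices}\end{center}

Appendix~\ref{app:rigid} turns a formula into a rigid linear system. Appendix~\ref{app:rip} turns a rigid system into a well-conditioned recovery instance. Appendix~\ref{app:main} combines the two reductions.

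\section{Rigid Linear Systems}\label{app:rigid}

Let $M$ be a matrix with $N$ columns, let $w^*\in\{\pm1\}^N$, and let $L$ be a positive integer. We say $(M,w^*)$ is \emph{$L$-rigid} if $\|M\|\le1$ and
\begin{equation}\label{eq:rigid}
\|h\|^2\le L^2\bigl(\|Mh\|^2+\|(w^*+h-w)_{Z^c}\|^2\bigr)
\end{equation}
for all $h\in\R^N$, all $w\in\{\pm1\}^N$, and all $Z\subseteq[N]$ with $|Z|\le N/L$.

In this appendix, $\varphi$ is a 3-CNF formula with $n$ variables, each occurring at most $\Delta_0$ times. The parameter $\eta$ is the reciprocal of an integer, is sufficiently small in terms of $\Delta_0$, and satisfies $\eta^2n\ge1$. We put $K=\eta^{-7}$. The constants in $O(\cdot)$ are absolute.

To \emph{guess} an object that has a description of $\ell$ bits means to draw $\ell$ uniformly random bits. The guess is correct with probability at least $2^{-\ell}$.

\subsection{Robust Isolation}

\begin{alem}\label{lem:isolate}
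There is a randomized polynomial-time procedure that maps $\varphi$ to a list $\Cc$ of at most $(\Delta_0+2)n$ constraints. Each is a clause of $\varphi$ or a parity equation with at most $2\eta^{-2}$ terms, and each variable occurs at most $K$ times in $\Cc$. If $\varphi$ is satisfiable, then with probability $2^{-O(\eta\log(1/\eta))n}$ there is $u^*\in\{0,1\}^n$ such that:
\begin{enumerate}
\item[(a)] $u^*$ satisfies all of $\Cc$ and violates at most $\eta n$ clauses of $\varphi$;
\item[(b)] every assignment that violates at most $\eta^2n/2$ constraints of $\Cc$ is within Hamming distance $\eta n$ of $u^*$.
\end{enumerate}
\end{alem}

\begin{proof}
Fix an odd integer $\Delta\in[\eta^{-2},2\eta^{-2}]$. The procedure guesses $m\in[2n]$ and draws $m$ independent parity equations. Each has $\Delta$ variables, chosen uniformly with replacement, and a uniform right-hand side. It deletes every equation containing a variable that occurs more than $K/2$ times in these equations. It also guesses a set $V$ of at most $\eta n$ clauses. The list $\Cc$ consists of the remaining equations and the clauses outside $V$.

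Suppose $\varphi$ is satisfiable. Let $X_j$ be the set of assignments that violate at most $j\eta^2n$ clauses. Since $1\le|X_0|\le\dots\le|X_{1/\eta}|\le2^n$, some integer $0\le j<1/\eta$ has $|X_{j+1}|\le2^{\eta n}|X_j|$. Fix this $j$, and assume that the procedure guesses
\[
m=\lceil\log_2|X_{j+1}|+5\eta n\rceil+2\le2n .
\]
For $u\in X_j$, let $G_u$ be the event that the following all hold:
\begin{enumerate}
\item[(i)] $u$ satisfies all $m$ equations;
\item[(ii)] at most $\eta^2n/2$ equations are deleted;
\item[(iii)] every $u'\in X_{j+1}$ that violates at most $\eta^2n$ of the $m$ equations is within distance $\eta n$ of $u$.
\end{enumerate}
Event (i) has probability $2^{-m}$ and is independent of the left-hand sides. We condition on it.

The variable in any given term occurs at most $1+2\Delta\le3\Delta$ times in expectation. By Markov's inequality, the expected number of deleted equations is at most
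\[
2n\cdot\Delta\cdot\frac{6\Delta}{K}\le48\eta^3n\le\frac{\eta^2n}{8}.
\]
Hence (ii) fails with probability at most $1/4$.

Let $u'$ be at distance $pn$ from $u$, where $p>\eta$. It satisfies the equations independently, each with probability $(1+(1-2p)^\Delta)/2$. Since $\Delta$ is odd, this is at most $(1+(1-2\eta)^\Delta)/2\le(1+\eta)/2$. The probability that $u'$ violates at most $\eta^2n$ equations is therefore at most
\[
\Bigl(\frac{2e}{\eta^2}\Bigr)^{\eta^2n}\Bigl(\frac{1+\eta}2\Bigr)^{m-\eta^2n}\le2^{-m+5\eta n}\le\frac1{4|X_{j+1}|}.
\]
Hence (iii) fails with probability at most $1/4$. Removing the conditioning, we get $\Pr[G_u]\ge2^{-m-1}$.

If $G_u$ and $G_{u'}$ both occur, then $u$ and $u'$ are within distance $\eta n$. So at most $(e/\eta)^{\eta n}$ of these events occur together, and
\[
\Pr\Bigl[\,\bigcup_{u\in X_j}G_u\Bigr]\ge\frac{|X_j|\,2^{-m-1}}{(e/\eta)^{\eta n}}\ge\frac{2^{-6\eta n-4}}{(e/\eta)^{\eta n}}.
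\]
When the union occurs, let $u^*$ be the first $u$ for which $G_u$ occurs. Assume that $V$ is exactly the set of clauses violated by $u^*$. The guesses of $m$ and $V$ take $O(\eta\log(1/\eta))n$ bits, so the overall probability is as claimed.

Property (a) is immediate. An assignment as in (b) violates at most $|V|+\eta^2n/2$ clauses, so it lies in $X_{j+1}$. By (ii), it violates at most $\eta^2n$ of the $m$ equations. Thus (iii) gives (b).
\end{proof}

\subsection{From Isolation to Rigidity}

We use the following standard fact \citep[Theorem~5.2]{bddw}, \citep[Theorem~4.4.5]{vershynin}. There is an absolute constant $C_1\ge1$ such that, if $1\le s\le N$ and $C_1s\log(eN/s)\le m\le N$, then a uniformly random $\Phi\in\{\pm1\}^{m\times N}$ satisfies
\begin{equation}\label{eq:random}
\|\Phi\|\le C_1\sqrt N\qquad\text{and}\qquad\|\Phi h\|^2\ge\tfrac m2\|h\|^2\ \text{ for all $s$-sparse }h
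\end{equation}
with probability at least $1/2$.

\begin{aprop}\label{prop:rigid}
Let $\sigma_0\in[0,1/2]$, $\lambda=\min\{\log_2(1/\sigma_0),\log_2n\}$, and $L=\eta^{-49}$. There is a randomized polynomial-time procedure that maps $\varphi$ to a pair $(M,b)$, where $M$ has $N\in[n,n/\eta]$ columns and $O(N)$ rows. If $\varphi$ is satisfiable, then with probability $2^{-O(\lambda\eta\log(1/\eta))n}$ there is $w^*\in\{\pm1\}^N$ such that:
\begin{enumerate}
\item[(a)] the assignment $((1+w_i^*)/2)_{i\in[n]}$ violates at most $\eta n$ clauses of $\varphi$;
\item[(b)] $\|Mw^*-b\|\le\sigma_0\sqrt N$;
\item[(c)] $(M,w^*)$ is $L$-rigid.
\end{enumerate}
\end{aprop}

\begin{proof}
Run the procedure of Lemma~\ref{lem:isolate}, and assume that it succeeds.

\emph{Linear equations.}
We express each constraint of $\Cc$ as an equation over the integers with its own auxiliary bits $c_v$. A clause becomes
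\[
(\text{sum of its literals})=1+c_0+2c_1 .
\]
A parity equation with $\Delta$ terms and right-hand side $\beta\in\{0,1\}$ becomes
\[
(\text{sum of its terms})=\beta+\sum_{v=1}^{\lceil\log_2\Delta\rceil}2^vc_v .
\]
An assignment satisfies a constraint exactly when the auxiliary bits can be chosen to satisfy its equation, and that choice is then unique. There are $N\le n/\eta$ bits in total, and we list the original ones first.

Write each bit as $(1+w_i)/2$ and double the equations. This gives an integer system $M_0w=b_0$. All absolute row sums and column sums of $M_0$ are at most $K$, so $\|M_0\|\le K$. Let $w^*\in\{\pm1\}^N$ be the solution that extends $u^*$. Then (a) holds.

\emph{Guessed measurements.}
Draw $\Phi$ with $s=\lceil2\eta n\rceil$ and $m=\lceil C_1s\log(eN/s)\rceil$. Note that $\eta n\le m\le O(\eta\log(1/\eta))n$, so $m\le N$. Assume \eqref{eq:random}, and put $\Gamma=\Phi/(C_1\sqrt N)$. Then $\|\Gamma\|\le1$, and $\|\Gamma h\|\ge\eta^2\|h\|$ for $s$-sparse $h$. For any $h\in\R^N$ and any $U$ with $|U|\le2\eta n$, it follows that
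\begin{equation}\label{eq:spread}
\|h\|\le\|h_{U^c}\|+\eta^{-2}\bigl(\|\Gamma h\|+\|h_{U^c}\|\bigr)\le K\max\{\|\Gamma h\|,\|h_{U^c}\|\}.
\end{equation}
Define
\[
Mh=\tfrac12\bigl(M_0h/K,\ \Gamma h_{[n]},\ \Gamma h\bigr),\qquad b=\tfrac12\bigl(b_0/K,\ b_1,\ b_2\bigr),
\]
where $b_1$ and $b_2$ are guesses of $\Gamma w^*_{[n]}$ and $\Gamma w^*$. Clearly $\|M\|\le1$.

Both target vectors can be guessed exactly with $O(m\log n)$ bits, because $\Phi w^*_{[n]}$ and $\Phi w^*$ have integer entries in $[-N,N]$. If $\sigma_0>0$, we may instead round their entries to multiples of $\sigma_0\sqrt{N/m}$, with error at most $\sigma_0\sqrt N/2$ per vector. Each target has norm at most $\sqrt N$, so its integer multipliers have mean absolute value at most $1/\sigma_0+1$. By concavity of the logarithm, they have a description of $O(m\log_2(1/\sigma_0))$ bits. Using the shorter of the two options, we obtain (b) with the claimed probability.

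\emph{Rigidity.}
Fix $h$, $w$, and $Z$ with $|Z|\le N/L$. Since $L=K^7$, we have $|Z|\le K^{-6}n$. Put
\[
g=w^*+h-w,\qquad\xi^2=\|Mh\|^2+\|g_{Z^c}\|^2\quad(\xi\ge0).
\]
Then $\|M_0h\|\le2K\xi$, and both $\|\Gamma h_{[n]}\|$ and $\|\Gamma h\|$ are at most $2\xi$. We must show $\|h\|\le L\xi$.

\textbf{Case 1: $\xi^2>K^{-6}n$.}
Here $\|h_{Z^c}\|\le\xi+2\sqrt N\le K^4\xi$. Inequality \eqref{eq:spread} with $U=Z$ gives $\|h\|\le K^5\xi$.

\textbf{Case 2: $\xi^2\le K^{-6}n$.}
On the rows that do not involve $Z$, the integer vector $M_0w-b_0$ agrees with $M_0h-M_0g_{Z^c}$, which has norm at most $3K\xi$. So the number of equations violated by $w$ is at most
\[
9K^2\xi^2+K|Z|\le10K^{-4}n\le\eta^2n/2 .
\]
Let $W=\{i:w_i\ne w_i^*\}$. Lemma~\ref{lem:isolate}(b) gives $|W\cap[n]|\le\eta n$. Outside $Z\cup W$ we have $h=g$. Applying \eqref{eq:spread} to $h_{[n]}$ with $U=(Z\cup W)\cap[n]$, we obtain $\|h_{[n]}\|\le2K\xi$.

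This improves our bound on $W$. Since $|h_i-g_i|=2$ for $i\in W$,
\[
|W\cap[n]|\le|Z|+(2K+1)^2\xi^2/4\le4K^{-4}n .
\]
An auxiliary bit lies in $W$ only if its equation is violated by $w$ or involves $W\cap[n]$. There are at most $10K^{-4}n+4K^{-3}n\le5K^{-3}n$ such equations, and each has at most $K$ auxiliary bits. Hence $|Z\cup W|\le2\eta n$. Applying \eqref{eq:spread} to $h$ with $U=Z\cup W$ gives $\|h\|\le2K\xi$.
\end{proof}

\section{From Rigidity to Restricted Isometry}\label{app:rip}

In this appendix we fix $\Lambda\ge2$ and put $r=1000\Lambda$. The constants in $O(\cdot)$ depend only on $\Lambda$.

\begin{aprop}\label{prop:rip}
There is a deterministic procedure with the following input: a matrix $M$ with $N$ columns and $O(N)$ rows, a vector $b$, and integers $L\ge1$ and $1\le D\le N/2$. It outputs rational $A$ and $y$ and an integer $k$, with
\[
d=2^rk\qquad\text{and}\qquad2^D\le d\le N^{O(D+L)},
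\]
in time polynomial in $d$ and the input length.

Suppose that $(M,w^*)$ is $L$-rigid and $\|Mw^*-b\|\le\sigma_0\sqrt N$, where $\sigma_0L^2$ is sufficiently small in terms of $\Lambda$. Then:
\begin{enumerate}
\item[(a)] $A$ is $(O(L^4),\Lambda k)$-conditioned;
\item[(b)] some $k$-sparse $x^*$ satisfies $\|Ax^*-y\|\le O(L)\bigl(\sigma_0+e^{-D/(5L)}\bigr)$;
\item[(c)] from any $\hat x$ one can compute in polynomial time a sign vector that differs from $w^*$ in $O(N\|\hat x-x^*\|^2)$ coordinates.
\end{enumerate}
\end{aprop}

We assume the hypotheses on $w^*$ for the rest of this appendix. The vector $w^*$ is used only in the analysis.

\subsection{The Moment Space}

Put $t=2L$ and $\rho=(1+\frac1{2t})^{-1}$. Let $\Hc$ be the real Hilbert space of functions $Y$ on $\bigcup_{j\ge0}[N]^j$ that are invariant under permuting their arguments and have finite norm
\[
\|Y\|^2=\sum_{j\ge0}\rho^{2j}\,\E_{\jb\in[N]^j}\,Y(\jb)^2 .
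\]
All expectations over indices are uniform, and $\emptyset$ denotes the empty tuple.

For $i\in[N]$, define the shift $(S_iY)(\jb)=Y(i,\jb)$. The shifts commute because $Y$ is symmetric. The definition of the norm gives
\begin{equation}\label{eq:shift}
\E_i\|S_iY\|^2=\rho^{-2}\bigl(\|Y\|^2-Y(\emptyset)^2\bigr).
\end{equation}
For a tuple $\jb$, let $S_\jb$ be the product of the corresponding shifts. Since $\rho^{-2t}\le e$, iterating \eqref{eq:shift} yields
\begin{equation}\label{eq:shiftt}
\E_{\jb\in[N]^j}\|S_\jb Y\|^2\le3\|Y\|^2\qquad(0\le j\le t).
\end{equation}

Define $\Psi\in\Hc$ by $\Psi(i_1,\dots,i_j)=w^*_{i_1}\cdots w^*_{i_j}$. Then
\[
S_i\Psi=w_i^*\Psi,\qquad\Psi(\emptyset)=1,\qquad\|\Psi\|^2=(1-\rho^2)^{-1}\le5L .
\]
We use two seminorms on $\Hc$. The first is $\|Y^\circ\|$, where $Y^\circ=Y-Y(\emptyset)\Psi$. It vanishes exactly on the multiples of $\Psi$. The second, $v(Y)$, measures how much $Y$ violates the linear system:
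\[
v(Y)^2=\frac1N\sum_{j}\Bigl\|\sum_iM_{ji}(S_i-w_i^*I)Y\Bigr\|^2 ,
\]
where $j$ runs over the rows of $M$.

A \emph{test} is an element $\tau=(\beta,i_1,\dots,i_t)\in\{0,1\}\times[N]^t$. Its operator is $P_\tau=S_{i_1}^{\beta}S_{i_2}\cdots S_{i_t}$. A uniformly random test thus multiplies $t-1$ or $t$ random shifts, each case having probability $1/2$. Since $P_\tau$ commutes with the operators in the definition of $v$, inequality \eqref{eq:shiftt} gives
\begin{equation}\label{eq:test}
\E_\tau\|P_\tau Y\|^2\le3\|Y\|^2\qquad\text{and}\qquad\E_\tau v(P_\tau Y)^2\le3v(Y)^2 .
\end{equation}

\subsection{A Single Test}

For an operator $P$, define the defect
\[
\df(Y,P)=\min\{\|Y-PY\|,\ \|Y+PY\|\}.
\]
Both halves $(Y\pm PY)/2$ have norm at least $\df(Y,P)/2$.

\begin{alem}\label{lem:split}
For every $Y\in\Hc$, with probability at least $1/16$ over $\tau$,
\[
\df(Y,P_\tau)\ \ge\ \alpha(Y):=\frac{\|Y^\circ\|}{16L^2}-\frac{v(Y)}4 .
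\]
\end{alem}

\begin{proof}
Suppose not. Then $Y\ne0$. As there are finitely many tests, there is $\alpha$ with $0\le\alpha<\alpha(Y)$ such that $\Pr_\tau[\df(Y,P_\tau)>\alpha]<1/16$. Call a tuple $\jb$ \emph{good} if $\df(Y,S_\jb)\le\alpha$, and \emph{bad} otherwise. For each of the lengths $t-1$ and $t$, the fraction of bad tuples is less than $1/8$.

\emph{Step 1: most single shifts act on $Y$ like signs.}
Let $\chi$ be the indicator of the bad tuples in $[N]^t$, and let $\pi(i)=\E[\chi\mid i_1=i]$. The function $\chi$ is symmetric, and its $t$ centered one-coordinate conditional expectations are mutually orthogonal. Bessel's inequality gives $t\Var\pi\le\Var\chi\le1/8$. Let $Z=\{i:\pi(i)>3/8\}$. By Chebyshev's inequality,
\[
|Z|/N\le16\Var\pi\le2/t=1/L .
\]

For a good tuple $\jb$, write $S_\jb Y=f_\jb Y+R_\jb$ with $f_\jb\in\{\pm1\}$ and $\|R_\jb\|\le\alpha$. For a bad tuple, put $R_\jb=0$. Fix $i\notin Z$. For at least half of all $\jb\in[N]^{t-1}$, both $\jb$ and $(i,\jb)$ are good. For such $\jb$,
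\[
f_\jb S_iY+S_iR_\jb=S_iS_\jb Y=f_{(i,\jb)}Y+R_{(i,\jb)},
\]
so $\df(Y,S_i)\le\alpha+\|S_iR_\jb\|$. Squaring and averaging over $\jb$, we obtain
\[
\df(Y,S_i)^2\le4\alpha^2+4\,\E_\jb\|S_iR_\jb\|^2 .
\]
Choose $w\in\{\pm1\}^N$ so that $g_i:=S_iY-w_iY$ has norm $\df(Y,S_i)$ for every $i$. The vector $R_\jb$ does not depend on $i$, so \eqref{eq:shiftt} gives $\E_i\|S_iR_\jb\|^2\le3\alpha^2$. Therefore
\begin{equation}\label{eq:step1}
\frac1N\sum_{i\notin Z}\|g_i\|^2\le16\alpha^2 .
\end{equation}

\emph{Step 2: rigidity.}
Put $h_i=S_iY-w_i^*Y$, so that $g_i=h_i+(w_i^*-w_i)Y$. Take an orthonormal basis of $\Hc$ whose first vector is $Y/\|Y\|$. Let $h^{(\ell)},g^{(\ell)}\in\R^N$ collect the $\ell$-th coordinates of the vectors $h_i$ and $g_i$. Then
\[
g^{(1)}=h^{(1)}+\|Y\|(w^*-w),\qquad g^{(\ell)}=h^{(\ell)}\quad(\ell\ge2).
\]
Apply \eqref{eq:rigid} to $h^{(1)}/\|Y\|$ with the sign vector $w$. For $\ell\ge2$, apply it to $h^{(\ell)}$ with the sign vector $w^*$. In every case,
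\[
\|h^{(\ell)}\|^2\le L^2\bigl(\|Mh^{(\ell)}\|^2+\|g^{(\ell)}_{Z^c}\|^2\bigr).
\]
Summing over $\ell$, dividing by $N$, and using \eqref{eq:step1}, we get
\begin{equation}\label{eq:step2}
\E_i\|h_i\|^2\le L^2\bigl(v(Y)^2+16\alpha^2\bigr).
\end{equation}

\emph{Step 3: $Y$ is close to a multiple of $\Psi$.}
We have $Y^\circ(\emptyset)=0$ and $S_iY^\circ=w_i^*Y^\circ+h_i$. By \eqref{eq:shift} and the triangle inequality,
\[
\rho^{-1}\|Y^\circ\|=\bigl(\E_i\|S_iY^\circ\|^2\bigr)^{1/2}\le\|Y^\circ\|+\bigl(\E_i\|h_i\|^2\bigr)^{1/2}.
\]
Since $\rho^{-1}-1=1/(4L)$, inequality \eqref{eq:step2} gives
\[
\|Y^\circ\|\le4L^2\bigl(v(Y)+4\alpha\bigr)<4L^2\bigl(v(Y)+4\alpha(Y)\bigr)=\|Y^\circ\|,
\]
which is a contradiction.
\end{proof}

\subsection{Repeated Tests}

Let $\Omega$ be the set of $r$-tuples of tests. For $\omega=(\tau_1,\dots,\tau_r)\in\Omega$ and $a\in\{\pm1\}^r$, put
\[
Q_{\omega,a}=\prod_{\ell=1}^r\frac{I+a_\ell P_{\tau_\ell}}2 .
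\]
Expanding the product gives the identity below. Applying the parallelogram law and \eqref{eq:test} $r$ times gives the inequality:
\begin{equation}\label{eq:Q}
\sum_aQ_{\omega,a}=I,\qquad\E_\omega\sum_a\|Q_{\omega,a}Y\|^2\le2^r\|Y\|^2 .
\end{equation}

\begin{alem}\label{lem:tree}
Let $T\in\Hc$, and let the sets $\Ac_\omega\subseteq\{\pm1\}^r$ satisfy $\E_\omega|\Ac_\omega|\le12\Lambda$. Put
\[
\zeta=\Bigl(\E_\omega\sum_{a\notin\Ac_\omega}\|Q_{\omega,a}T\|^2\Bigr)^{1/2}.
\]
Then $\|T^\circ\|\le O(L^2)\,(\zeta+v(T))$.
\end{alem}

\begin{proof}
For each $\omega$, form a binary tree of depth $r$ with $T$ at the root. A node $Y$ at depth $\ell-1$ has the children $(Y\pm P_{\tau_\ell}Y)/2$. Each node is the sum of its children, and the leaves are the vectors $Q_{\omega,a}T$.

Define a path $Y_0=T,Y_1,\dots,Y_r$ by always moving to the child with the larger value of $\|Y^\circ\|$, breaking ties toward the sign $+$. Then $Y_\ell$ depends only on $\tau_1,\dots,\tau_\ell$, and $\|Y_\ell^\circ\|\ge2^{-r}\|T^\circ\|$. Call step $\ell$ \emph{successful} if $\df(Y_{\ell-1},P_{\tau_\ell})\ge\alpha(Y_{\ell-1})$. We consider three events for a random $\omega$.

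\begin{enumerate}
\item[(i)] \emph{At least $r/32$ steps are successful.} By Lemma~\ref{lem:split}, each step succeeds with probability at least $1/16$ given the earlier tests. So the number of successes stochastically dominates $\mathrm{Bin}(r,1/16)$. By Chebyshev's inequality, (i) fails with probability at most $64/r\le1/8$.

\item[(ii)] \emph{$v(Y_\ell)^2\le8\cdot2^rv(T)^2$ for all $\ell<r$.} We have
\[
v(Y_\ell)^2\le\tfrac12\bigl(v(Y_{\ell-1})^2+v(P_{\tau_\ell}Y_{\ell-1})^2\bigr).
\]
By \eqref{eq:test}, $\E\,v(Y_\ell)^2\le2^\ell v(T)^2$. Summing over $\ell<r$ and using Markov's inequality, (ii) fails with probability at most $1/8$.

\item[(iii)] \emph{$|\Ac_\omega|\le24\Lambda$.} This fails with probability at most $1/2$.
\end{enumerate}
All three events hold with probability at least $1/4$. Put
\[
\theta=\frac{2^{-r}\|T^\circ\|}{16L^2}-2^rv(T).
\]
If $\theta\le0$, the lemma follows. Suppose $\theta>0$ and the three events hold. By (ii), $\alpha(Y_{\ell-1})\ge\theta$ for all $\ell\in[r]$.

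At a successful step $\ell$, the sibling of $Y_\ell$ has norm at least $\theta/2$. Descend from this sibling, always to the child of larger norm. We reach a leaf of norm at least $2^{-r}\theta$. Different steps give different leaves, since their subtrees are disjoint. As $r/32>24\Lambda$, one of these leaves has its index outside $\Ac_\omega$.

It follows that $\zeta^2\ge\frac14(2^{-r}\theta)^2$. Thus $\theta\le2^{r+1}\zeta$, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rip}}

\paragraph{Spreading Each Block}
Let $\Hc_D\subseteq\Hc$ consist of the functions that vanish on tuples longer than $D$. Every shift maps $\Hc_D$ into itself. Its dimension $p$ satisfies $2^D\le\binom ND\le p\le(N+1)^D$. We identify $\Hc_D$ with $\R^p$ through the orthonormal basis of normalized indicators of multisets.

One can construct in time $\poly(p)$ a list of $q\le\poly(p)$ vectors in $\{\pm1\}^p$ such that a random member has unbiased, $4$-wise independent entries \citep{abi}. Let $J\in\R^{q\times p}$ have these vectors, divided by $\sqrt q$, as its rows. The second and fourth moments give $J^\top J=I$ and $\sum_u(JY)_u^4\le3\|Y\|^4/q$. By the Cauchy--Schwarz inequality,
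\begin{equation}\label{eq:J}
\|(JY)_U\|^2\le\tfrac12\|Y\|^2\qquad\text{whenever }|U|\le q/12 .
\end{equation}

\paragraph{The Instance}
Let $k=|\Omega|q$ and $d=2^rk$. Since $q\ge p$ and $|\Omega|=(2N^t)^r$, the claimed bounds on $d$ hold. We divide $x\in\R^d$ into blocks $x_{\omega,a}\in\R^q$. Define $\Enc:\Hc_D\to\R^d$ and $\Dec:\R^d\to\Hc_D$ by
\[
(\Enc T)_{\omega,a}=|\Omega|^{-1/2}JQ_{\omega,a}T,\qquad
\Dec x=|\Omega|^{-1/2}\sum_{\omega,a}J^\top x_{\omega,a}.
\]
Both maps have norm at most $2^{r/2}$, by \eqref{eq:Q} and the Cauchy--Schwarz inequality, respectively. For $T\in\Hc$, let
\[
\Vc T=N^{-1/2}\Bigl(\sum_iM_{ji}S_iT-b_jT\Bigr)_{j},
\]
with one component for each row $j$ of $M$. We have $\|M\|\le1$, $\|Mw^*-b\|\le\sigma_0\sqrt N$, and hence $\|b\|\le2\sqrt N$. Together with \eqref{eq:shiftt}, these give
\begin{equation}\label{eq:V}
\|\Vc T\|\le4\|T\|\qquad\text{and}\qquad\bigl|\,\|\Vc T\|-v(T)\,\bigr|\le\sigma_0\|T\| .
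\end{equation}
Finally, define
\[
A_0x=\bigl(\,x-\Enc\Dec x,\ \ \V\!\Dec x,\ \ (\Dec x)(\emptyset)\,\bigr),\qquad y_0=(0,0,1).
\]
These depend only on $(M,b,L,D)$, and $\|A_0\|\le1+2^r+5\cdot2^{r/2}\le2^{r+1}$.

\paragraph{Restricted Conditioning}
Let $\|x\|_0\le\Lambda k$, and put $T=\Dec x$ and $\xi=\|A_0x\|$. The three components of $A_0x$ and \eqref{eq:V} give
\[
\|x-\Enc T\|\le\xi,\qquad v(T)\le\xi+\sigma_0\|T\|,\qquad|T(\emptyset)|\le\xi .
\]
Let $\Ac_\omega=\{a:\|x_{\omega,a}\|_0>q/12\}$. Counting nonzeros shows $\E_\omega|\Ac_\omega|\le12\Lambda$. If $a\notin\Ac_\omega$, then by \eqref{eq:J} at least half of the squared norm of $(\Enc T)_{\omega,a}$ lies on coordinates where $x$ vanishes. So the quantity $\zeta$ of Lemma~\ref{lem:tree} satisfies
\[
\zeta^2\le2\|x-\Enc T\|^2\le2\xi^2 .
\]
That lemma yields
\[
\|T\|\le\|T^\circ\|+|T(\emptyset)|\,\|\Psi\|\le O(L^2)\bigl(\xi+\sigma_0\|T\|\bigr).
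\]
As $\sigma_0L^2$ is sufficiently small, we get $\|T\|\le O(L^2)\xi$. Therefore
\begin{equation}\label{eq:lower}
\|x\|\le\xi+2^{r/2}\|T\|\le O(L^2)\,\|A_0x\| .
\end{equation}

\paragraph{The Sparse Solution}
Let $\Psi_D\in\Hc_D$ be the truncation of $\Psi$. Since $\rho=1-1/(4L+1)$,
\[
\|\Psi-\Psi_D\|=\rho^{D+1}\|\Psi\|\le\sqrt{5L}\,e^{-D/(5L)} .
\]
For each $\omega$, define $a^*(\omega)\in\{\pm1\}^r$ by $P_{\tau_\ell}\Psi=a^*_\ell(\omega)\Psi$. Let $\iota_{\omega,a}$ be $1$ if $a=a^*(\omega)$ and $0$ otherwise, so that $Q_{\omega,a}\Psi=\iota_{\omega,a}\Psi$. Put
\[
x^*_{\omega,a}=|\Omega|^{-1/2}\,\iota_{\omega,a}\,J\Psi_D .
\]
This vector is $k$-sparse, has norm at most $\sqrt{5L}$, and satisfies $\Dec x^*=\Psi_D$. Moreover,
\[
(\iota_{\omega,a}I-Q_{\omega,a})\Psi_D=(\iota_{\omega,a}I-Q_{\omega,a})(\Psi_D-\Psi).
\]
By \eqref{eq:Q}, it follows that
\[
\|x^*-\Enc\Psi_D\|\le(1+2^{r/2})\|\Psi-\Psi_D\| .
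\]
Since $v(\Psi)=0$, inequality \eqref{eq:V} gives $\|\Vc\Psi_D\|\le\sigma_0\|\Psi\|+4\|\Psi-\Psi_D\|$. Also $\Psi_D(\emptyset)=1$. Hence
\begin{equation}\label{eq:noise}
\|A_0x^*-y_0\|\le O(L)\bigl(\sigma_0+e^{-D/(5L)}\bigr).
\end{equation}

\paragraph{Scaling and Rounding}
Let $y=2^{-r-2}y_0$. Let $A$ be a rational matrix with
\[
\|A-2^{-r-2}A_0\|\le c_\Lambda L^{-2}e^{-D/(5L)},
\]
where $c_\Lambda>0$ is a sufficiently small constant. The entries of $A_0$ are built from the input by arithmetic and square roots, so $A$ can be computed within the claimed time. We have $\|A\|\le1$. Rounding changes \eqref{eq:lower} and \eqref{eq:noise} only by constant factors. This proves (a) and (b).

\paragraph{Decoding}
Given $\hat x$, let $z_i=(\Dec\hat x)(i)$ for $i\in[N]$. Since $(\Dec x^*)(i)=w_i^*$, the definition of the norm on $\Hc$ gives
\[
\frac{\rho^2}N\|z-w^*\|^2\le\|\Dec(\hat x-x^*)\|^2\le2^r\|\hat x-x^*\|^2 .
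\]
Compute each $z_i$ within $1/2$ and output the sign of the result. A sign is wrong only if $|z_i-w_i^*|\ge1/2$, and (c) follows. \qed

\section{Proofs of the Hardness Results}\label{app:main}

Both theorems use the following algorithm for $\mathrm{GapSAT}(\Delta_0,\epsilon_0)$. Its parameters are $\eta$, $\sigma_0$, and $D$, where $\eta$ is sufficiently small in terms of $\Delta_0$, $\epsilon_0$, and $\Lambda$. We put $L=\eta^{-49}$ and assume that $n$ is large. Suppose we have a recovery algorithm with stability $C$.

One \emph{trial} proceeds as follows.
\begin{enumerate}
\item Compute $(M,b)$ by Proposition~\ref{prop:rigid}, and then $(A,y,k)$ by Proposition~\ref{prop:rip}.
\item Run the recovery algorithm with a rational noise bound $\sigma=O(L)(\sigma_0+e^{-D/(5L)})$ given by Proposition~\ref{prop:rip}(b). Stop it if it exceeds its time bound.
\item Decode the output as in Proposition~\ref{prop:rip}(c), and read the first $n$ signs as an assignment.
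\end{enumerate}
We perform $2^{O(\lambda\eta\log(1/\eta))n}$ independent trials, with $\lambda$ as in Proposition~\ref{prop:rigid}. We accept if some resulting assignment violates at most $\epsilon_0n$ clauses. A no-instance is never accepted.

Let the formula be satisfiable, and suppose that
\begin{equation}\label{eq:cond}
\sigma_0L^2\text{ is sufficiently small}\qquad\text{and}\qquad C\sigma\le\eta^2 .
\end{equation}
Consider a trial in which Proposition~\ref{prop:rigid} succeeds. Since $O(L^4)\le\eta^{-200}$, its instance is $(\eta^{-200},\Lambda k)$-conditioned. If the stability guarantee covers such instances, then $\|\hat x-x^*\|\le\eta^2$ with probability at least $2/3$. In that case at most $O(N\eta^4)\le\eta n$ decoded signs are wrong. The assignment then violates at most $(1+\Delta_0)\eta n\le\epsilon_0n$ clauses. With a suitable constant in the number of trials, we accept with probability at least $2/3$.

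It remains to choose the parameters.

\subsection{Proof of Theorem~\ref{thm:gap}}

Take $\Delta_0,\epsilon_0,\alpha_0$ from randomized Gap-ETH, and let $C=\exp(\kappa^{1/1000})$. Set
\[
\eta=1/\lfloor\kappa^{1/200}\rfloor,\qquad\lambda=\lceil\eta^{-1/2}\rceil,\qquad\sigma_0=2^{-\lambda},\qquad D=5L\lambda .
\]
Then $\eta^{-200}\le\kappa$, so the stability guarantee applies. Also
\[
\sigma=O\bigl(\eta^{-49}\,2^{-\eta^{-1/2}}\bigr)\qquad\text{and}\qquad C\le\exp\bigl((2/\eta)^{1/5}\bigr).
\]
Hence \eqref{eq:cond} holds for all sufficiently large $\kappa$.

For large $\kappa$, the number of trials is $2^{O(\sqrt\eta\log(1/\eta))n}\le2^{\alpha_0n/2}$. For fixed $\kappa$ and $\Lambda$, the dimension $d$ is polynomial in $n$. So there is $a=a(\kappa,\Lambda)>0$ with $d^a\le\sqrt n$. Even with the extra factor $2^{d^a}$, one trial takes time $2^{\sqrt n}\poly(n)$. The total time is $O(2^{\alpha_0n})$, which contradicts randomized Gap-ETH. All instances used have $d/k=2^{1000\Lambda}$. \qed

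\subsection{Proof of Theorem~\ref{thm:eth}}

Take $\Delta_0,\epsilon_0,a_0$ from \eqref{eq:eth}. Set
\[
\eta=1/\lceil(\log n)^{a_0+2}\rceil,\qquad\sigma_0=0,\qquad D=\lceil\sqrt n\,\rceil,\qquad c=201(a_0+2).
\]
Then $\lambda=\log_2n$ and $L=O((\log n)^{49(a_0+2)})$. Proposition~\ref{prop:rip} gives
\[
\sqrt n\le\log_2d\le O(\sqrt n\log n).
\]
Thus $\kappa(d)=\Theta((\log n)^c)$, which exceeds $\eta^{-200}$ for large $n$. So the stability guarantee applies. Moreover,
\[
C=d^{1/\kappa(d)}\le\exp\bigl(O(\sqrt n\,(\log n)^{1-c})\bigr)\le e^{\sqrt n/(10L)}
\qquad\text{and}\qquad
\sigma\le O(L)\,e^{-\sqrt n/(5L)} .
\]
Hence \eqref{eq:cond} holds for large $n$.

There are $2^{O(n\log\log n/(\log n)^{a_0+1})}$ trials, and each takes time $\poly(d)=2^{O(\sqrt n\log n)}$. The total time is $2^{O(n/(\log n)^{a_0})}$, which contradicts \eqref{eq:eth}. \qed

\end{document}
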